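\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Cube-root forgetting of the filter in dynamic logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For logistic regression with coefficients that follow a Gaussian random walk, we ask how fast the filter forgets its initial condition. The signal is not ergodic and the likelihoods are not strongly log-concave, so Whiteley's Wasserstein bound gives only non-expansion. With two or more coefficients and continuously distributed covariates, filters started at different points are shown to be almost surely within $\exp(-k^{1/3+o(1)})$ of each other after $k$ observations. For regression on an intercept and one nonnegative covariate there is a matching lower bound: minus the logarithm of the distance has exact order $k^{1/3}$ in probability. When the covariates probe all directions, the estimation error of the filter also has exact order $k^{1/3}$. The exponent arises because the norm of the coefficient vector is learned from the volatility of its direction.
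\end{abstract}

\section{Introduction}

\subsection{Setting}

Let $p\geq2$ and let the \emph{signal} be $X_t=x+B_t$, where $B$ is standard Brownian motion in $\R^p$. Let the \emph{covariates} $(Z_k)_{k\geq1}$ be i.i.d.\ vectors in $\R^p$, independent of the signal. Given signal and covariates, the \emph{responses} $Y_k\in\{-1,1\}$ are independent, and $Y_k=y$ with probability
\[
F(y\ip{Z_k}{X_k}),\qquad F(r)\coloneqq1/(1+e^{-r}).
\]
Write $\Pb_x$ for the law of this model. The $k$th observation is the pair $(Z_k,Y_k)$, and its likelihood function is $g_k(u)\coloneqq F(Y_k\ip{Z_k}{u})$. Other diffusion constants and sampling intervals reduce to this case by rescaling.

For $t>0$ let $\gamma_t^x$ be the density of the measure
\begin{equation}\label{eq:gamma}
A\longmapsto\tilde\E\Big[\mathbf1_A(x+\tilde B_t)\prod_{1\leq j\leq t}g_j(x+\tilde B_j)\Big],
\end{equation}
where $\tilde\E$ integrates only over an independent Brownian motion $\tilde B$. The \emph{filtering} distribution is $\pi_t^x\coloneqq\gamma_t^x/\int\gamma_t^x$. Under $\Pb_x$ it is the conditional law of $X_t$ given $\G_t\coloneqq\sigma(Z_j,Y_j:j\leq t)$.

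This is dynamic logistic regression \cite{WHM} with the random walk dynamics common in applications \cite{MRMB}. Whiteley \cite{Whiteley} proved Wasserstein bounds for filters with affine signals and log-concave likelihoods, and dynamic logistic regression is his main worked example. If a drift $-\lambda X_t$ is added to the signal, his Theorem 1 gives
\begin{equation}\label{eq:whiteley}
W_q(\pi_k^x,\pi_k^{x'})\leq e^{-\lambda k}\|x-x'\|
\end{equation}
for all observation sequences. For the random walk, $\lambda=0$, and \eqref{eq:whiteley} is the bound that holds with equality when nothing is observed. Our question is whether the observations then make the filter forget, and at what rate.

The answer is not evident. Since $\|X_k\|$ grows like $\sqrt k$, a late response reveals little more than the sign of $\ip{Z_k}{X_k}$, which does not depend on $\|X_k\|$. The stability theorems of \cite{BO,DGLM,vH} for nonergodic signals rest on observations that are informative throughout the state space, the prototype being an invertible function of the signal plus noise. Those of \cite{Stannat,NP} concern linear observations. Exponential lower bounds on the distance between filters are known for finite state spaces \cite{AZ}, and \cite{vH} gives an example in which the distance decays no faster than $1/k$. We know of no earlier rate for the present model, and of no filter whose forgetting has been shown to be exactly stretched exponential.

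\subsection{Outline of the approach}\label{sec:outline}

The following heuristic, which is not used in the proofs, explains the exponent. Suppose $\|X\|\approx R$. A hyperplane $Z_k^\perp$ passes within distance $\ell$ of the signal with probability about $\ell/R$, and the signal takes $\ell^2$ steps to move this far. Its transverse position can therefore be tracked to precision $\ell=R^{1/3}$, in agreement with calculations for drifting perceptrons \cite{VKC}.

The direction of the signal diffuses with variance $R^{-2}$ per step. Each stretch of $\ell^2$ steps thus measures $R$ with relative error of order one. Averaging over $m$ steps leaves an error $R\ell/\sqrt m$, while $R$ itself moves by $\sqrt m$. The two balance at $m=R^{4/3}$. With $R=\sqrt k$, the filter has memory $k^{2/3}$ and error $k^{1/3}$, and about $k^{1/3}$ memory lengths have elapsed by time $k$.

For the upper bound we build such an estimator of the norm, and use log-concavity to turn accuracy into a Poincar\'e inequality for the filter. Deriving stability from conditional Poincar\'e inequalities is the idea of Kim, Mehta and Meyn \cite{KMM,KM}.

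For the lower bound we follow the gradient of the ratio of two filters, which is damped by the Hessian of $-\log\pi_t^x$. The main new ingredient is an identity for the Fisher information of the filter with respect to dilations. Because the likelihoods are almost invariant under dilation, it bounds the radial action of this Hessian by the entropy of the responses. Total positivity then excludes cancellations.

\subsection{Notation and conventions}

The unit sphere of $\R^p$ is $\Sph$, and $\bar u\coloneqq u/\|u\|$. We write $\Delta$ for the Laplacian, identify measures with their densities, and put $\mu(f)=\int f(u)\mu(\dd u)$. The Euclidean Wasserstein distance of order $q\in[1,\infty)$ is $W_q$.

Positive constants $c,C$ may change between lines. They may depend on $p,q$, the initial points, the law of $Z_1$ and fixed auxiliary choices, but not on time or on the observations. We write $A_k\gtrsim_Pa_k$ and $A_k\lesssim_Pa_k$ respectively for
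\[
\lim_{M\to\infty}\limsup_{k\to\infty}\Pb(A_k<a_k/M)=0,\qquad
\lim_{M\to\infty}\limsup_{k\to\infty}\Pb(A_k>Ma_k)=0,
\]
and $A_k\asymp_Pa_k$ when both hold.

\section{Wasserstein distance between differently initialized filters}

\subsection{Main result}

The first assumption is in force throughout.

\begin{assumption}\label{as:design}
Almost surely $c\leq\|Z_1\|\leq C$. The direction $\bar Z_1$ has a bounded density $\varphi$ on $\Sph$, which is bounded away from zero on some nonempty open set $G\subset\Sph$.
\end{assumption}

\begin{assumption}\label{as:arc}
The dimension is $p=2$, and $\bar Z_1$ lies almost surely in a closed arc $\Gamma$ of length less than $\pi/2$.
\end{assumption}

Both hold, for example, when $Z_k=(1,\zeta_k)$ with $\zeta_k$ uniform on $[0,1]$.

\begin{thm}\label{thm:main}
Let assumption \ref{as:design} hold, let $x\neq x'$ and $q\in[1,\infty)$, and let the observations be generated by the model from any initial point.

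1) We have $-\log W_q(\pi_k^x,\pi_k^{x'})\gtrsim_Pk^{1/3}$, and almost surely $W_q(\pi_k^x,\pi_k^{x'})\leq\exp(-k^{1/3+o(1)})$.

2) If assumption \ref{as:arc} also holds and $x'-x$ is not parallel to a vector in $\Gamma$, then
\[
-\log W_q(\pi_k^x,\pi_k^{x'})\asymp_Pk^{1/3},
\]
and
\begin{equation}\label{eq:as}
W_q(\pi_k^x,\pi_k^{x'})=\exp\big(-k^{1/3+o(1)}\big)\quad\text{almost surely.}
\end{equation}

3) Under assumption \ref{as:arc}, \eqref{eq:as} holds for every $x$ and Lebesgue-almost every $x'$.

All three statements remain true with total variation distance in place of $W_q$.
\end{thm}

\subsection{Proof of theorem \ref{thm:main}}

Put $v\coloneqq x'-x$. On the $\sigma$-algebra generated by $(X_t)_{t\geq1}$ and the observations, $\Pb_{x'}$ has the strictly positive density
\[
L\coloneqq\exp\big(\ip v{X_1-x}-\|v\|^2/2\big)
\]
with respect to $\Pb_x$. The assertions therefore do not depend on the true initial point, and we work under $\Pb\coloneqq\Pb_x$. Write $\gamma_t=\gamma_t^x$ and $\pi_t=\pi_t^x$, and define
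\[
V_t\coloneqq-\log\pi_t,\qquad K_t\coloneqq\operatorname{Hess}V_t,\qquad S_t(u)\coloneqq\ip u{\nabla V_t(u)}-p,
\]
\[
\rho_t\coloneqq\gamma_t^{x'}/\gamma_t,\qquad\Lambda_k\coloneqq\pi_k(\rho_k),\qquad\delta_k^2\coloneqq\operatorname{tr}\Cov(\pi_k).
\]
Between integer times $\gamma_t$ and $\pi_t$ solve the heat equation, and $\gamma_j=g_j\gamma_{j-}$ at integers. In particular $\rho_t$ has no jumps. Also $\rho_1(X_1)=L$, and $\Lambda_k=\E[L\mid\G_k]$ converges almost surely to a limit in $(0,\infty)$.

Conditioning on $\tilde B_t$ in \eqref{eq:gamma} expresses $\gamma_t(u)$ as the heat kernel times
\[
\tilde\E\prod_{j\leq t}g_j\big(x+\tfrac jt(u-x)+\tilde B_j-\tfrac jt\tilde B_t\big).
\]
Every derivative of $\log g_j$ of positive order is bounded, so the same is true of the logarithm of this factor. On bounded subintervals of $[1,\infty)$, and uniformly in the observations, $\pi_t$ therefore has Gaussian tails, $K_t$ and its derivatives are bounded, and $\rho_t$ and its derivatives grow at most exponentially. This justifies the differentiations and integrations by parts below.

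\begin{lem}\label{lem:lc}
Let $\mu$ be a log-concave probability density on $\R^p$ with $\operatorname{tr}\Cov(\mu)=\delta^2$. Then:

1) $\Var_\mu(f)\leq C\delta^2\mu(\|\nabla f\|^2)$ for smooth $f\in L^2(\mu)$;

2) every ball of radius $r$ has $\mu$-mass at most $2\sqrt p\,r/\delta$.
\end{lem}
\begin{proof}
For 1) see \cite{KLS,Bobkov}. For 2), some coordinate has variance at least $\delta^2/p$. Its density is log-concave, and a log-concave density on the line with variance $s^2$ is bounded by $1/s$ \cite[Lemma 5.5]{LV}.
\end{proof}

\begin{lem}\label{lem:calc}
We have $K_t\succeq0$ for $t\geq1$, and $K_k\preceq C\,\Id$ for integers $k\geq1$. Between integer times,
\begin{align}
\tfrac{\dd}{\dd t}\Var_{\pi_t}(\rho_t)&=-\pi_t(\|\nabla\rho_t\|^2),\label{eq:var}\\
(\partial_t-\tfrac12\Delta)(\gamma_t\nabla\rho_t)&=-K_t\,\gamma_t\nabla\rho_t,\label{eq:grad}\\
\tfrac{\dd}{\dd t}\pi_t(S_t^2)&=\pi_t(\|\nabla V_t\|^2)-\pi_t(\|K_t(u)u\|^2).\label{eq:dil}
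\end{align}
\end{lem}
\begin{proof}
Products and marginals of log-concave functions are log-concave \cite{Prekopa}, so $K_t\succeq0$. Differentiating the Gaussian convolution gives $K_{k-}(u)=\Id-\Cov(X_{k-1}\mid X_k=u,\G_{k-1})$. The update at time $k$ adds at most $Z_kZ_k^T/4$.

As in the heat flow calculus of \cite{KP}, put $\D f\coloneqq\partial_tf-\frac12\Delta f+\ip{\nabla V}{\nabla f}$, with time subscripts omitted. Then
\[
(\partial_t-\tfrac12\Delta)(\pi f)=\pi\,\D f,\qquad\D(fh)=f\D h+h\D f-\ip{\nabla f}{\nabla h},
\]
and hence $\frac{\dd}{\dd t}\pi(f^2)=2\pi(f\D f)-\pi(\|\nabla f\|^2)$. Both $\pi\rho$ and $\pi\nabla V=-\nabla\pi$ solve the heat equation, so $\D\rho=0$ and $\D\nabla V=0$. The first equation gives \eqref{eq:var}. Differentiating it gives $\D\nabla\rho=-K\nabla\rho$, which is \eqref{eq:grad}.

The second equation and the product rule give $\D S=\|\nabla V\|^2-\Delta V=\Delta\pi/\pi$. Integrating by parts,
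\[
\tfrac{\dd}{\dd t}\pi(S^2)=2\pi(\ip{\nabla S}{\nabla V})-\pi(\|\nabla S\|^2)
=\pi(\|\nabla V\|^2)-\pi(\|\nabla S-\nabla V\|^2).
\]
Since $\nabla S-\nabla V=K(u)u$, this is \eqref{eq:dil}.
\end{proof}

\begin{lem}\label{lem:metrics}
Let $\chi_k^2\coloneqq\Var_{\pi_k}(\rho_k)/\Lambda_k^2$. Almost surely, for all large $k$,
\[
W_1(\pi_k^x,\pi_k^{x'})\leq W_q(\pi_k^x,\pi_k^{x'})\leq k^C\|\pi_k^x-\pi_k^{x'}\|_{L^1}^{1/(2q)}\leq k^C\chi_k^{1/(2q)}.
\]
\end{lem}
\begin{proof}
We have $W_q(\mu,\mu')^q\leq2^{q-1}\int\|u\|^q|\mu-\mu'|\,\dd u$ \cite[Theorem 6.15]{Villani}. By Cauchy--Schwarz the integral is at most $\|\mu-\mu'\|_{L^1}^{1/2}\,[(\mu+\mu')(\|u\|^{2q})]^{1/2}$. Since $\E\,\pi_k(\|u\|^{2q})\leq Ck^q$, Borel--Cantelli gives $\pi_k(\|u\|^{2q})\leq k^{q+2}$ eventually. The same holds for $\pi_k^{x'}$ under $\Pb_{x'}$, hence under $\Pb$. The outer two inequalities are Jensen's.
\end{proof}

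It thus suffices to bound $\chi_k$ from above and $W_1$ from below. The remaining steps are as follows.
\begin{enumerate}
\item Proposition \ref{prop:upper} in section \ref{sec:upper} bounds $\chi_k$ in terms of the errors $\delta_j$. Together with the accuracy bound \eqref{eq:acc} of theorem \ref{thm:acc}, which is proved independently in section \ref{sec:acc}, this gives part 1).
\item Proposition \ref{prop:dil} in section \ref{sec:dil} combines \eqref{eq:dil} with an entropy estimate to bound $K_t(X_t)X_t$.
\item Proposition \ref{prop:flow} in section \ref{sec:cone} deduces that the linear flow generated by $-K_t(X_t)$ contracts slowly on an invariant cone. Parts 2) and 3) then follow from \eqref{eq:grad}.
\end{enumerate}

\subsection{From accuracy to forgetting}\label{sec:upper}

\begin{prop}\label{prop:upper}
Let $\Sigma_k\coloneqq\sum_{1\leq j<k}(\delta_j^2+p)^{-1}$. There is $c>0$ such that $\sup_k\chi_k^2e^{c\Sigma_k}<\infty$ almost surely.
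\end{prop}
\begin{proof}
Put $\mathcal V_t\coloneqq\Var_{\pi_t}(\rho_t)$. On $[j,j+1)$ we have $\operatorname{tr}\Cov(\pi_t)\leq\delta_j^2+p$. So \eqref{eq:var} and lemma \ref{lem:lc} give
\[
\mathcal V_{(j+1)-}\leq e^{-c/(\delta_j^2+p)}\,\mathcal V_j.
\]
Now $\mathcal V_{(j+1)-}$ and $\mathcal V_{j+1}$ are the conditional variances of the same variable, $\rho_{j+1}(X_{j+1})$, given $\G_j$ and $\G_{j+1}$ respectively. Hence $\E[\mathcal V_{j+1}\mid\G_j]\leq\mathcal V_{(j+1)-}$. It follows that $\mathcal V_ke^{c\Sigma_k}$ is a nonnegative supermartingale, and so is almost surely bounded. Finally, $\inf_k\Lambda_k>0$ almost surely.
\end{proof}

\begin{proof}[Proof of part 1) of theorem \ref{thm:main}]
By theorem \ref{thm:acc} there is a closed ball $D$ such that, for all $j,M\geq1$,
\[
\Pb(X_j\in\sqrt jD,\ \delta_j>Mj^{1/3})\leq C(M^{-1/2}+j^{-1}).
\]
Let $D_0$ be the concentric ball of half the radius. For $i\in\mathbb Z$ put
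\[
E_i\coloneqq\{B_t\in\sqrt tD_0\text{ for all }t\in[2^i,2^{i+1}]\}.
\]
These events have positive probability, and they form a stationary ergodic sequence because Brownian scaling is mixing. Let $i(m)$ be the largest $i\leq m$ for which $E_i$ occurs. Then $m-i(m)$ is finite, its law does not depend on $m$, and $i(m)/m\to1$ almost surely by the ergodic theorem.

For large $i$, the event $E_i$ forces $X_j\in\sqrt jD$ for all $j\in[2^i,2^{i+1})$. Let $A_i(M)$ be the event that $E_i$ occurs and $\delta_j>Mj^{1/3}$ for more than half of these integers $j$. By Markov's inequality, $\Pb(A_i(M))\leq C(M^{-1/2}+2^{-i})$. On $E_i\setminus A_i(M)$ we have $\Sigma_{2^{i+1}}\geq cM^{-2}2^{i/3}$. So for each integer $r\geq0$,
\[
\limsup_{m\to\infty}\Pb\big(\Sigma_{2^{m+1}}<cM^{-2}2^{(m-r)/3}\big)\leq\Pb(i(0)<-r)+C(r+1)M^{-1/2}.
\]
As $\Sigma_k$ is increasing, this shows $\Sigma_k\gtrsim_Pk^{1/3}$. Moreover, almost surely only finitely many of the events $A_i(i^4)$ occur, so $\Sigma_k\geq k^{1/3+o(1)}$. Now apply proposition \ref{prop:upper} and lemma \ref{lem:metrics}.
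\end{proof}

\subsection{The Fisher information for dilations}\label{sec:dil}

Define
\[
I(t)\coloneqq\E\|\nabla V_t(X_t)\|^2,\qquad J(t)\coloneqq\E\,S_t(X_t)^2,\qquad N(t)\coloneqq\E\|K_t(X_t)X_t\|^2.
\]
Thus $I$ and $J$ are the mean Fisher informations of the filter for translations and for dilations. We first bound $I$, using the balance between Fisher and Shannon information, which in filtering goes back to \cite{MZ}.

\begin{lem}\label{lem:entropy}
For integers $k\geq2$ and $k/2\leq l<k$,
\[
\int_l^kI(t)\,\dd t\leq C\big(\log k+(k-l)k^{-1/3}\big).
\]
\end{lem}
\begin{proof}
Write $H$ for Shannon entropy, and let $h(t)\coloneqq\E\,V_t(X_t)$ be the differential entropy of $X_t$ given $\G_t$. Between integers $h'=I/2$, by de Bruijn's identity. At an integer $j$, $h$ drops by the mutual information of $X_j$ and $Y_j$ given $(\G_{j-1},Z_j)$. This is at most $H(Y_j\mid\G_{j-1},Z_j)\leq\log2$. Also $h(k)\leq\frac p2\log(2\pi ek)$ and $h(l-)\geq\frac p2\log(2\pi e)$. Future covariates are independent of the past, so the chain rule gives
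\[
\tfrac12\int_l^kI(t)\,\dd t\leq C\log k+H(Y_{l+1},\ldots,Y_k\mid Z_{l+1},\ldots,Z_k).
\]

To bound the last term we quantize the signal. We may assume that $n\coloneqq\lceil k^{1/3}\rceil\geq9$. For $0\leq i\leq(k-l)/n$ let $t_i\coloneqq l+in$, and let $\xi_i\in\mathbb Z^p$ be the coordinatewise integer part of $X_{t_i}/\sqrt n$. A $\mathbb Z^p$-valued variable with second moment $m$ has entropy at most $C\log(2+m)$. Applied to $\xi_0$ and to the increments $\xi_i-\xi_{i-1}$, this gives
\[
H((\xi_i)_i)\leq C\log k+C(k-l)/n.
\]

Let $t_i<j\leq t_i+n$. We may write $Y_j=\sgn(r+\eta)$, where $r\coloneqq\ip{Z_j}{X_{t_i}}$ and $\eta$ is $\ip{Z_j}{X_j-X_{t_i}}$ plus an independent standard logistic variable. Then $Y_jr\geq|r|-2|\eta|$. Entropy is at most cross-entropy, and $-\log F(s)\leq e^{-s}$, so
\[
H(Y_j\mid\xi_i,Z_j)\leq-\E\log F(Y_j\ip{Z_j}{\xi_i})\leq C\,\E\,e^{(2|\eta|-|r|)/\sqrt n}.
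\]
Given $Z_j$, the variables $r$ and $\eta$ are independent, $r$ has density at most $Ck^{-1/2}$, and $e^{2|\eta|/\sqrt n}$ has mean at most $C$. The last display is therefore at most $C\sqrt{n/k}\leq Ck^{-1/3}$. Summing over $l<j\leq k$ and adding $H((\xi_i)_i)$ completes the proof.
\end{proof}

\begin{prop}\label{prop:dil}
For all integers $k\geq1$,
\[
\int_1^kN(t)\,\dd t\leq Ck^{2/3}\qquad\text{and}\qquad J(k)\leq Ck^{1/3}.
\]
\end{prop}
\begin{proof}
By \eqref{eq:dil}, $J'=I-N$ between integers. At an integer $j$, with $r\coloneqq\ip{Z_j}{X_j}$,
\[
S_j(X_j)=S_{j-}(X_j)-Y_jrF(-Y_jr).
\]
Given $(X_j,Z_j,\G_{j-1})$, the last term has mean zero and variance $r^2F(r)F(-r)\leq r^2e^{-|r|}$. As $r$ has density at most $Cj^{-1/2}$,
\begin{equation}\label{eq:jump}
0\leq J(j)-J(j-)\leq Cj^{-1/2}.
\end{equation}
Since $J(k)\geq0$, we obtain $\int_1^kN\leq J(1)+\int_1^kI+C\sqrt k$. Summing lemma \ref{lem:entropy} over dyadic intervals proves the first bound.

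For the second, integration by parts gives
\begin{equation}\label{eq:ibp}
\pi_t(S_tf)=\pi_t(\ip u{\nabla f}).
\end{equation}
Taking $f=1$ and then $f=S_t$ shows that $J(t)=p+\E\ip{X_t}{K_t(X_t)X_t}$. Hence $(J(t)-p)^2\leq CkN(t)$ for $t\leq k$.

Let $k$ be large and $l\coloneqq k-\lceil k^{2/3}\rceil$. For $t\in[l,k]$ put
\[
A(t)\coloneqq\int_l^tI(s)\,\dd s+\sum_{l<j\leq t}\big(J(j)-J(j-)\big),\qquad y(t)\coloneqq J(t)-p-A(t).
\]
By lemma \ref{lem:entropy} and \eqref{eq:jump}, $0\leq A\leq Ck^{1/3}$. The function $y$ is continuous, and $y'=-N$ between integers. If $y(k)>0$, then $y>0$ and $y'\leq-cy^2/k$ on $[l,k]$. Integrating $(1/y)'\geq c/k$ gives $y(k)\leq Ck/(k-l)\leq Ck^{1/3}$.
\end{proof}

\subsection{An invariant cone}\label{sec:cone}

Let the matrix $\Phi_t$ solve
\[
\dot\Phi_t=-K_t(X_t)\Phi_t,\qquad\Phi_1=\Id.
\]
It does not depend on $x'$, and $\|\Phi_t\|\leq1$ because $K_t\succeq0$.

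\begin{lem}\label{lem:fk}
For all integers $k\geq1$, $\ \|\E[L\Phi_kv\mid\G_k]\|\leq C\Lambda_kW_1(\pi_k^x,\pi_k^{x'})$.
\end{lem}
\begin{proof}
Freeze the observations. The vector density $\gamma_t\nabla\rho_t$ equals $\gamma_1\rho_1v$ at time $1$, obeys \eqref{eq:grad}, and is multiplied by $g_j$ at each integer $j\geq2$. Let $\tilde X=x+\tilde B$, and define $\tilde\Phi$ like $\Phi$ but along $\tilde X$. By It\^o's formula, the vector measure
\[
f\longmapsto\tilde\E\Big[f(\tilde X_t)\rho_1(\tilde X_1)\tilde\Phi_tv\prod_{j\leq t}g_j(\tilde X_j)\Big]
\]
has the same three properties, with \eqref{eq:grad} in Duhamel form. Since $K$ is bounded on $[1,k]$, Gronwall's lemma in total variation norm shows that the two agree. Bayes' formula then gives $\E[L\Phi_kv\mid\G_k]=\pi_k(\nabla\rho_k)$.

Integrating by parts and using $\pi_k(\nabla V_k)=0$,
\[
\pi_k(\nabla\rho_k)=\pi_k(\rho_k\nabla V_k)=\Lambda_k(\pi_k^{x'}-\pi_k^x)(\nabla V_k).
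\]
By lemma \ref{lem:calc}, $\nabla V_k$ is $C$-Lipschitz, and the claim follows.
\end{proof}

For the rest of this subsection assumption \ref{as:arc} holds. Put $\ee(a)\coloneqq(\cos a,\sin a)^T$, and rotate coordinates so that
\[
\Gamma=\{\ee(\pi/2+\vartheta):|\vartheta|\leq\alpha\},\qquad\alpha<\pi/4.
\]

\begin{lem}\label{lem:tp}
For every $t\geq1$ and $u\in\R^2$ there are $\lambda,\kappa\geq0$ and $\vartheta\in[-\alpha,\alpha]$ such that
\[
K_t(u)=\lambda\,\Id+\kappa\,\ee(\pi/2+\vartheta)\ee(\pi/2+\vartheta)^T.
\]
\end{lem}
\begin{proof}
Since $K_t\succeq0$, such a representation exists with some real $\vartheta$. We may assume $\kappa>0$. For $b\in[\alpha,\pi/2-\alpha]$ consider the orthonormal basis $f_1=\ee(b)$, $f_2=\ee(b-\pi/2)$. For any $a$,
\begin{equation}\label{eq:trig}
\ip{\ee(\pi/2+a)}{f_1}\ip{\ee(\pi/2+a)}{f_2}=-\tfrac12\sin2(b-a).
\end{equation}
This is nonpositive for all such $b$ if and only if $a\in[-\alpha,\alpha]+\pi\mathbb Z$. In particular $\partial_{f_1}\partial_{f_2}\log g_j\geq0$.

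Express in this basis the conditional joint density, given $\G_t$, of the signal at time $t$ and at the positive integer times before $t$. All mixed second derivatives of its logarithm are nonnegative, so it is multivariate totally positive of order two. This property passes to marginals \cite{KR}, and thus $\ip{f_1}{K_t(u)f_2}\leq0$. As $b$ was arbitrary, \eqref{eq:trig} gives $\vartheta\in[-\alpha,\alpha]+\pi\mathbb Z$.
\end{proof}

\begin{prop}\label{prop:flow}
Let $w_t\coloneqq\Phi_t\ee(\phi_1)$, where $|\phi_1|<\pi/2-\alpha$. Then
\[
\ip{\ee(0)}{w_t}\geq c\|w_t\|\quad(t\geq1),\qquad\E\big|\log\|w_k\|\big|^{1/4}\leq Ck^{1/12}\quad(k\geq1).
\]
\end{prop}
\begin{proof}
Write $w_t=\|w_t\|\ee(\phi_t)$. In the notation of lemma \ref{lem:tp}, $\dot\phi=-\frac\kappa2\sin2(\phi-\vartheta)$. So $|\phi|$ cannot increase while it lies in $(\alpha,\pi/2-\alpha)$, and
\[
|\phi_t|\leq\beta\coloneqq\max(\alpha,|\phi_1|)<\pi/2-\alpha.
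\]
This proves the first claim.

For the second we test $w_t$ against a vector field that is radial wherever the hyperplanes $Z_j^\perp$ can pass. Choose $\alpha<\alpha_1<\alpha_2<\pi/2-\beta$ and a smooth $\pi$-periodic function $\upsilon:\R\to[-\alpha_2,\alpha_2]$ with $\upsilon(a)=a$ for $|a|\leq\alpha_1$. For $u=r\ee(a)$ with $r>0$, put $\nu(u)\coloneqq\ee(\upsilon(a))$. Then
\begin{equation}\label{eq:nu}
\cos(\alpha_2+\beta)\|w_t\|\leq\ip{\nu(u)}{w_t}\leq\|w_t\|,\qquad\|K_t(u)\nu(u)\|\leq C\|K_t(u)\bar u\|.
\end{equation}
To see the last inequality, note that $\nu(u)=\pm\bar u$ if $a\in[-\alpha_1,\alpha_1]+\pi\mathbb Z$. For all other $a$, lemma \ref{lem:tp} gives
\[
\|K_t(u)\bar u\|\geq(\lambda+\kappa)|\sin(a-\vartheta)|\geq\|K_t(u)\|\sin(\alpha_1-\alpha).
\]

Almost surely $X_t\neq0$ for $t\geq1$. Apply It\^o's formula to $U_t\coloneqq\log\ip{\nu(X_t)}{w_t}$, in the filtration generated by signal and observations. Since $\nu$ is homogeneous of degree zero, \eqref{eq:nu} gives $\dd U_t=b_t\,\dd t+\dd\mathcal M_t$, with $\mathcal M$ a continuous local martingale and
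\begin{equation}\label{eq:ito}
|b_t|\leq C\frac{\|K_t(X_t)X_t\|}{\|X_t\|}+\frac C{\|X_t\|^2},\qquad\dd\langle\mathcal M\rangle_t\leq\frac{C\,\dd t}{\|X_t\|^2}.
\end{equation}

Let $\tau_m\coloneqq\int_m^{2m}\|X_t\|^{-2}\dd t$. We claim that $\E\,\tau_m^{1/4}\leq C$ for $m\geq1$. Indeed, $\tau_m$ is the quadratic variation on $[m,2m]$ of the local martingale $Q_t\coloneqq\log(\|X_t\|/\|X_m\|)$. By independence of increments,
\[
\E\,e^{\sup Q}\leq1+\E\sup_{m\leq t\leq2m}\|X_t-X_m\|\;\E\|X_m\|^{-1}\leq C.
\]
Stopping $Q$ when it reaches $-r$ gives $\Pb(\inf Q\leq-r)\leq r^{-1}\E\sup Q\leq C/r$. So $\E\sup|Q|^{1/2}\leq C$, and the claim follows from the Burkholder--Davis--Gundy inequality.

For integer $m$ let $A_m\coloneqq\int_m^{2m}\|K_t(X_t)X_t\|^2\dd t$. Proposition \ref{prop:dil} gives $\E A_m\leq Cm^{2/3}$. By \eqref{eq:ito}, Cauchy--Schwarz and Burkholder--Davis--Gundy,
\[
\E\sup_{m\leq t\leq2m}|U_t-U_m|^{1/4}
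\leq C\,\E\big[(A_m\tau_m)^{1/8}+\tau_m^{1/4}+\tau_m^{1/8}\big]
\leq C(\E A_m)^{1/8}(\E\,\tau_m^{1/4})^{1/2}+C\leq Cm^{1/12}.
\]
Sum over the powers of two $m\leq k$, and use $|U_t-\log\|w_t\||\leq C$.
\end{proof}

\begin{proof}[Proof of parts 2) and 3) of theorem \ref{thm:main}]
Put $\Theta_k(v)\coloneqq\E[L\ip{\ee(0)}{\Phi_kv}\mid\G_k]$. By part 1) and lemmas \ref{lem:metrics} and \ref{lem:fk}, it suffices to bound $|\Theta_k(v)|$ from below.

Under the hypothesis of 2), $v=\pm\|v\|\ee(\phi_1)$ with $|\phi_1|<\pi/2-\alpha$. By proposition \ref{prop:flow} the integrand defining $\Theta_k(v)$ has a fixed sign, and $|\Theta_k(v)|\geq c\,\E[L\|w_k\|\mid\G_k]$. A positive random variable exceeds $k^2$ times its conditional mean with probability at most $k^{-2}$. So almost surely, for all large $k$,
\[
|\Theta_k(v)|\geq ck^{-2}L\|w_k\|.
\]
Proposition \ref{prop:flow} also gives $\Pb(-\log\|w_k\|>Mk^{1/3})\leq CM^{-1/4}$. This proves the bound in probability. Taking $k=2^i$ and $M=i^8$, and using that $\|w_t\|$ is nonincreasing, proves the almost sure bound.

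For 3), fix $s\neq0$ and $R>0$. The function $\zeta\mapsto\Theta_k(s,\zeta)$ extends to an entire function. On $|\zeta|\leq2eR$ it is bounded by $C\,\E[e^{C\|X_1\|}\mid\G_k]$, which is almost surely bounded in $k$. The proof of 2) applies to $v=(s,0)$, and gives $|\Theta_k(s,0)|\geq\exp(-k^{1/3+o(1)})$.

We use the minimum modulus theorem \cite[Ch.~I, Theorem 11]{Levin}. It states that if $f$ is holomorphic on $|\zeta|\leq2eR$, with $f(0)=1$ and $|f|\leq M$, and if $0<\eta\leq1$, then
\[
\log|f|\geq-\big(2+\log(3e/2\eta)\big)\log M
\]
on $|\zeta|\leq R$ outside discs whose radii sum to at most $4\eta R$. Apply this to $\Theta_k(s,\cdot)/\Theta_k(s,0)$ with $\eta=k^{-2}$. Almost every $\zeta\in[-R,R]$ lies in the exceptional discs for only finitely many $k$, and then $|\Theta_k(s,\zeta)|\geq\exp(-k^{1/3+o(1)})$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Discussion of theorem \ref{thm:main}}

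\subsubsection{The roles of the signal and the observations}

Without observations, the two laws at time $k$ are at Wasserstein distance exactly $\|x-x'\|$, and at total variation distance of order $k^{-1/2}$. The stretched exponential decay is therefore produced by the data. Part 2) shows that it cannot be improved, so there is no exponential substitute for \eqref{eq:whiteley} at $\lambda=0$, even with a random rate and prefactor. Unlike \eqref{eq:whiteley}, the theorem concerns observations generated by the model, and its constants depend on $p$.

\subsubsection{What is not proved}

The matching lower bound is established only under assumption \ref{as:arc}. Proposition \ref{prop:dil} and lemma \ref{lem:fk} hold for every $p\geq2$, but without an invariant cone we cannot exclude cancellation in $\E[L\Phi_kv\mid\G_k]$. We expect the exponent $1/3$ to be exact under assumption \ref{as:design} alone. For rotation-invariant covariates, the heuristic of section \ref{sec:outline} suggests that $-k^{-1/3}\log W_q$ converges in law to a multiple of $\int_0^1\|B_t\|^{-4/3}\dd t$. This is a conjecture.

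\subsubsection{Example: an intercept and one covariate}

Let $Z_k=(1,\zeta_k)$, so that the log-odds are $X_k^{(1)}+X_k^{(2)}\zeta_k$. Suppose that $\zeta_k$ takes values in a compact interval $[a,b]$, with a bounded density that is bounded away from zero on some subinterval. Then assumption \ref{as:design} holds. Assumption \ref{as:arc} holds if $ab>-1$, and so for any nonnegative covariate, such as a dose or a price. In that case part 2) applies to every pair of initial points that differ only in the slope.

\section{Accuracy of the filter and recovery of the norm}\label{sec:acc}

The quantity $\delta_k$ is the conditional root mean square error of the filter mean. It can be expected to be small only when the hyperplanes $Z_j^\perp$ come near the signal. We therefore introduce the nonempty open cone
\[
\mathcal O\coloneqq\{u\neq0:\ip\theta u=0\text{ for some }\theta\in G\}.
\]

\begin{thm}\label{thm:acc}
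Let $p\geq2$ and let assumption \ref{as:design} hold. Then $\delta_k\gtrsim_Pk^{1/3}$. For every compact $D\subset\mathcal O$ there is $C$ such that
\begin{equation}\label{eq:acc}
\Pb\big(X_k\in\sqrt kD,\ \delta_k>Mk^{1/3}\big)\leq C(M^{-1/2}+k^{-1}),\qquad k,M\geq1.
\end{equation}
In particular, $\delta_k\asymp_Pk^{1/3}$ if $\mathcal O=\R^p\setminus\{0\}$.
\end{thm}

The lower bound is a weighted Bayesian Cram\'er--Rao inequality of the kind studied in \cite{BMZ}. The upper bound rests on the next proposition. Its estimator borrows two devices from the estimation of volatility under noise: averaging over blocks \cite{JLMPV}, and multiplying nested increments \cite{Zhou}.

\begin{prop}\label{prop:est}
Every $x_*\in\mathcal O$ is the centre of a closed ball $D$ with the following property. For all large $k$ there are a $\G_k$-measurable vector $\hat X$ and an event $E$ such that
\[
\Pb(\{X_k\in\sqrt kD\}\setminus E)\leq C/k,\qquad\E\big[\|\hat X-X_k\|\mathbf1_E\big]\leq Ck^{1/3}.
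\]
\end{prop}
\begin{proof}
\emph{Step 1: a smooth function of the direction.} Choose $\theta_*\in G$ orthogonal to $x_*$, and a smooth function $0\leq\varphi_0\leq\varphi$ on $\Sph$ with $\varphi_0(\theta_*)>0$. Put
\[
\Psi(u)\coloneqq\int_\Sph\varphi_0(\theta)\sgn\ip\theta u\,\theta\,\dd\theta.
\]
This function is homogeneous of degree zero. It is smooth away from the origin, since a rotation of $u$ can be transferred to $\varphi_0(\theta)\theta$ by a change of variables. Its Jacobian matrix is
\[
2\|u\|^{-1}\int_{\Sph\cap u^\perp}\varphi_0(\theta)\theta\theta^T\dd\theta,
\]
where the integral is a sum over two points if $p=2$. At $u=x_*$ this matrix is positive definite on $x_*^\perp$.

Hence there are a closed ball $D'\not\ni0$ centred at $x_*$ and a coordinate $\psi$ of $\Psi$ such that $\|\nabla\psi\|\geq c$ on $D'$, and $\|\Psi(\theta)-\Psi(\theta')\|\geq c\|\theta-\theta'\|$ on the cap $\mathcal C\coloneqq\{\bar u:u\in D'\}$. Let $D$ be the concentric ball of half the radius.

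Since $\varphi_0\leq\varphi$, we can write $\psi(u)=\E[a(Z_1)\sgn\ip{Z_1}u]$ for a function $a$ with $|a|\leq1$. Let $d(\theta,\theta')\coloneqq\Pb(\sgn\ip{Z_1}\theta\neq\sgn\ip{Z_1}{\theta'})$. As $\|\Psi(\theta)-\Psi(\theta')\|\leq2d(\theta,\theta')$ and $\varphi$ is bounded,
\begin{equation}\label{eq:d}
c_0\|\theta-\theta'\|\leq d(\theta,\theta')\leq C\|\theta-\theta'\|,\qquad\theta,\theta'\in\mathcal C,
\end{equation}
for some $c_0>0$. Write $\Pb^X$ and $\E^X$ for conditioning on the whole signal. Under $\Pb^X$ the pairs $(Z_j,Y_j)$ are independent, and
\begin{equation}\label{eq:noise}
\Pb^X(Y_j\neq\sgn\ip{Z_j}{X_j})\leq\E^Xe^{-|\ip{Z_j}{X_j}|}\leq C/\|X_j\|.
\end{equation}

\emph{Step 2: pilot estimates of the direction.} Let $n\coloneqq\lceil k^{1/3}\rceil$ and $t_i\coloneqq k-8n^2+2ni$ for $0\leq i\leq4n$. For $i<4n$, block $i$ consists of the $2n$ integers in $(t_i,t_{i+1}]$. Denote its second half by $\mathcal I_i$. Put
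\[
E\coloneqq\{X_t\in\sqrt kD'\text{ for all }t\in[t_0,k]\},
\]
\[
\omega_i\coloneqq1+n^{-1/2}\sup_{t_i\leq t\leq t_{i+1}}\|X_t-X_{t_i}\|,\qquad
\Omega\coloneqq1+n^{-1}\sup_{t_0\leq t\leq k}\|X_t-X_{t_0}\|.
\]
Each moment of $\omega_i$ and of $\Omega$ is bounded uniformly in $i$ and $k$. On $\{X_k\in\sqrt kD\}\setminus E$ we have $\Omega\geq ck^{1/6}$, which gives the first claim. From now on, all statements about $\Pb^X$ are made on $E$.

Let $\mathcal N$ be a maximal $1/n$-separated subset of $\mathcal C$, and let $\theta_i$ be a point of $\mathcal N$ nearest to $\bar X_{t_i}$. For $j$ in block $i$, \eqref{eq:d} and \eqref{eq:noise} give
\begin{equation}\label{eq:err}
\Pb^X(Y_j\neq\sgn\ip{Z_j}{\theta_i})\leq C\big(k^{-1/2}+\omega_i\sqrt{n/k}+n^{-1}\big)\leq C\omega_i/n.
\end{equation}
Let $\mathrm{err}(\theta)$ count the $j$ in the first half of block $i$ with $Y_j\neq\sgn\ip{Z_j}\theta$. Let $\hat\theta_i$ minimize this count over $\mathcal N$, with ties broken in a fixed order. Let $\mathrm{dis}(\theta)$ count the $j$ in the same half at which $\theta$ and $\theta_i$ give different signs. Then $\mathrm{dis}(\hat\theta_i)\leq2\,\mathrm{err}(\theta_i)$. With $r(\theta)\coloneqq n\|\theta-\theta_i\|$, it follows that
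\[
r(\hat\theta_i)\leq\frac4{c_0}\mathrm{err}(\theta_i)+\sum_{\theta\in\mathcal N}r(\theta)\,\mathbf1\{\mathrm{dis}(\theta)<c_0r(\theta)/2\}.
\]
The count $\mathrm{dis}(\theta)$ is binomial with mean at least $c_0r(\theta)$. By Chernoff's bound, the indicator has mean at most $e^{-c_0r(\theta)/8}$. At most $C(1+r)^{p-1}$ points of $\mathcal N$ have $r(\theta)\leq r$, so the sum has bounded mean. Using \eqref{eq:err},
\begin{equation}\label{eq:pilot}
\E^X\|\hat\theta_i-\theta_i\|\leq C\omega_i/n.
\end{equation}

\emph{Step 3: removing the bias of the pilot.} Define
\[
\hat\psi_i\coloneqq\psi(\hat\theta_i)+\frac1n\sum_{j\in\mathcal I_i}a(Z_j)\big(Y_j-\sgn\ip{Z_j}{\hat\theta_i}\big).
\]
These variables are independent under $\Pb^X$. The mean of $\hat\psi_i$ given the signal and $\hat\theta_i$ is $m_i\coloneqq n^{-1}\sum_{j\in\mathcal I_i}\E^X[a(Z_j)Y_j]$, which does not depend on $\hat\theta_i$. By \eqref{eq:d}, \eqref{eq:err} and \eqref{eq:pilot}, each summand is nonzero with $\Pb^X$-probability at most $C\omega_i/n$. The summands are bounded, and independent given the signal and $\hat\theta_i$. Together with \eqref{eq:noise}, this yields
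\begin{equation}\label{eq:block}
\Big|m_i-\frac1n\sum_{j\in\mathcal I_i}\psi(X_j)\Big|\leq Cn^{-3/2},\qquad\Var^X(\hat\psi_i)\leq C\omega_in^{-2}.
\end{equation}

\emph{Step 4: the volatility of the direction.} Let $b\coloneqq\nabla\psi(X_{t_0})$ and $\mu_i\coloneqq n^{-1}\sum_{j\in\mathcal I_i}\ip b{X_j}$. Arrange the blocks in $n$ groups of four, and put
\[
T\coloneqq\sum_{s=0}^{n-1}(\hat\psi_{4s+2}-\hat\psi_{4s+1})(\hat\psi_{4s+3}-\hat\psi_{4s}),\qquad
T_0\coloneqq\sum_{s=0}^{n-1}(\mu_{4s+2}-\mu_{4s+1})(\mu_{4s+3}-\mu_{4s}).
\]
Let $\tilde\omega_s\coloneqq\omega_{4s}+\cdots+\omega_{4s+3}$. On the convex set $\sqrt kD'$, the first derivatives of $\psi$ are at most $Cn^{-3/2}$ and the second derivatives at most $Cn^{-3}$. For $i,i'$ in group $s$, \eqref{eq:block} and the mean value theorem therefore give
\[
|m_i-m_{i'}|+|\mu_i-\mu_{i'}|\leq C\tilde\omega_sn^{-1},\qquad
|(m_i-m_{i'})-(\mu_i-\mu_{i'})|\leq C\Omega\tilde\omega_sn^{-3/2}.
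\]
Under $\Pb^X$ the summands of $T$ are independent, and so are the two factors in each summand. Hence
\[
|\E^XT-T_0|\leq Cn^{-5/2}\Omega\sum_s\tilde\omega_s^2,\qquad\Var^X(T)\leq Cn^{-4}\sum_s\tilde\omega_s^4.
\]

Now condition only on $X_{t_0}$, with value in $\sqrt kD'$. The summands of $T_0$ are then i.i.d. In each, the first factor averages Brownian increments over intervals of length $2n$. Each of these intervals lies inside every interval that occurs in the second factor. So each summand has mean $2n\|b\|^2$, and its variance is at most $Cn^2\|b\|^4\leq Cn^{-4}$. Combining the three estimates,
\begin{equation}\label{eq:T}
\E\big[\,\big|T-2n^2\|b\|^2\big|\,\mathbf1_E\big]\leq Cn^{-3/2}.
\end{equation}

\emph{Step 5: the estimator.} On $E$, the number $k\|b\|^2=\|\nabla\psi(X_{t_0}/\sqrt k)\|^2$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$. By homogeneity,
\[
X_{t_0}=\sqrt k\,f(\bar X_{t_0},k\|b\|^2),\qquad f(\theta,y)\coloneqq\theta\,\|\nabla\psi(\theta)\|\,y^{-1/2}.
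\]
The function $f$ is Lipschitz on $\mathcal C\times[c_1,c_2]$. Let $\hat y$ be the point of $[c_1,c_2]$ nearest to $kT/(2n^2)$, and set $\hat X\coloneqq\sqrt k\,f(\hat\theta_0,\hat y)$. By \eqref{eq:pilot} and \eqref{eq:T},
\[
\E\big[\|\hat X-X_{t_0}\|\mathbf1_E\big]\leq C\sqrt k\,(n^{-1}+n^{-1/2})\leq Cn.
\]
Finally, $\E\|X_k-X_{t_0}\|\leq Cn$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:acc}]
By compactness it suffices to prove \eqref{eq:acc} for a ball $D$ as in proposition \ref{prop:est}. By enlarging $C$ we may also assume that $k$ is large. Put $r\coloneqq M^{1/2}k^{1/3}$. The proposition gives
\[
\Pb\big(X_k\in\sqrt kD,\ \|\hat X-X_k\|>r\big)\leq C(M^{-1/2}+k^{-1}).
\]
Conditioning on $\G_k$ and using part 2) of lemma \ref{lem:lc},
\[
\Pb\big(\|\hat X-X_k\|\leq r,\ \delta_k>Mk^{1/3}\big)\leq2\sqrt p\,M^{-1/2}.
\]
Adding these bounds proves \eqref{eq:acc}.

For the lower bound let $m\coloneqq\pi_k(u)$ be the filter mean. By \eqref{eq:ibp}, $m=\pi_k((u-m)S_k)$, so $\|m\|^2\leq\pi_k(S_k^2)\,\delta_k^2$. Therefore
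\[
\delta_k^2\geq\frac{\pi_k(\|u\|^2)}{1+\pi_k(S_k^2)}.
\]
The denominator has mean at most $Ck^{1/3}$ by proposition \ref{prop:dil}. The numerator is $\gtrsim_Pk$, because $\|X_k\|^2\gtrsim_Pk$ and $\Pb(\|X_k\|^2>M\pi_k(\|u\|^2))\leq1/M$. Hence $\delta_k^2\gtrsim_Pk^{2/3}$.

The last assertion follows because the laws of $X_k/\sqrt k$ are tight in $\R^p\setminus\{0\}$.
\end{proof}

\subsection*{Example: isotropic covariates}

Let $Z_k$ be uniform on $\Sph$, in any dimension $p\geq2$. Then $\mathcal O=\R^p\setminus\{0\}$, so the filter mean estimates $X_k$ with error $\lesssim_Pk^{1/3}$. By theorem \ref{thm:acc} and part 2) of lemma \ref{lem:lc}, every estimator has error $\gtrsim_Pk^{1/3}$. In particular $\|X_k\|$ is recovered with relative error $\lesssim_Pk^{-1/6}$, although by \eqref{eq:noise} a single response agrees, with probability $1-O(k^{-1/2})$, with a sign that carries no information about the norm.

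\end{document}
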